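\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\A}{\mathbb{A}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{The Exact Order of Smoothing in\\ Wasserstein Robust Stochastic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang and Blanchet recently showed that Wasserstein ambiguity of any order $p$ makes the value function of a discounted control problem Lipschitz. This paper determines how much smoothness the ambiguity creates. For dynamics and state rewards of class $C^{1,1}$, and arbitrary continuous next-state rewards, the robust action-value function has $s=\min\{p,2\}$ derivatives in $L^1$: it belongs to the Besov space $B^s_{1,\infty}$, and this exponent is optimal. The dynamics may be deterministic and expanding, and the discount factor is arbitrary. Semiconcavity does not explain the result, since for $p=2$ the value function can be nowhere twice differentiable. We then show that, in dimension $d$, the metric entropy of robust value functions is $\widetilde\Theta(\eps^{-d/s})$. For $p\ge2$, the minimax number of simulator calls needed to learn the value function uniformly is $\widetilde\Theta(\eps^{-2-d/2})$. For $p<2$, it lies between $\eps^{-d/p}$ and $\eps^{-2-d/p}$, up to logarithms. Thus quadratic ambiguity halves the dimension that enters approximation and learning, and ambiguity of order one does not.
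\end{abstract}

\section{Introduction}
A robust Markov decision process (MDP) evaluates each policy against the worst transition law in an ambiguity set \cite{iyengar,nilim}. On a continuous state space, the cost of solving or learning such a model depends on the smoothness of its value function. Without robustness, smooth primitives guarantee very little, because expanding dynamics can make the H\"older exponent of the value function arbitrarily small \cite{harder}. Wang and Blanchet \cite{wb} proved that a Wasserstein ball of any radius $\delta>0$ removes this obstruction and gives a Lipschitz constant of order $1/\delta$.

Their motivating question was whether robust value functions are regular enough for approximation and learning. In dimension $d$, Lipschitz continuity leads to grids of $\eps^{-d}$ points, whatever the Wasserstein order $p$. We ask whether the value function is smoother than this. For $p=2$ one might expect semiconcavity, because the dual of the inner problem contains an inf-convolution with a quadratic. That would be correct for a fixed transport penalty. With a fixed radius, the multiplier moves with the state, and the expectation fails.

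\begin{example}\label{ex}
Take the state space $[-2,2]^2$, one action, $p=2$, $\delta=1$, and the nominal transition $x\mapsto(x_1/2,0)$. For a small $\eps_0>0$, set
\[
\phi(t)=t+\eps_0\sum_{j\ge1}4^{-j}\sin(2^jt),\qquad \Lambda=\sqrt{\phi'},\qquad
v(y)=\max_{|u|\le1}\bigl\{\phi(u)-\Lambda(u)\bigl(|y-(u,0)|^2-1\bigr)\bigr\}.
\]
On an interval of length $h$, the trapezoidal rule integrates $\phi'$ with error at most $\eps_0\sum_j\min\{2^jh^3,2^{1-j}h\}=O(\eps_0h^2)$. Also $(\Lambda(u)-\Lambda(t))^2=O(\eps_0^2|u-t|)$. Hence, for small $\eps_0$,
\[
\phi(u)-\phi(t)\le\Lambda(u)\bigl[\Lambda(t)(u-t)+(u-t)^2\bigr].
\]
The bracket equals $|y_t-(u,0)|^2-1$, where $y_t=\bigl(t-\Lambda(t)/2,\sqrt{1-\Lambda(t)^2/4}\bigr)$. Thus $v(y_t)=\phi(t)$ for $|t|\le1$. By the definition of $v$, every law within distance $1$ of the point mass at $(t,0)$ gives $v$ a mean of at least $\phi(t)$. The point mass at $y_t$ attains this bound.

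With discount factor $\gamma$ and the Lipschitz next-state reward $v(y)-\gamma\phi(y_1/2)$, the robust value function is therefore $V_\delta(x)=\phi(x_1/2)$. By Hardy's theorem \cite{hardy}, $\phi'$ is nowhere differentiable. So on no open set is $V_\delta$ semiconcave, semiconvex, or a difference of convex functions.
\end{example}

The function $\phi$ nevertheless has third differences of order $h^2$. We prove that this property, averaged over the state, is general. Write $s=\min\{p,2\}$. For dynamics of class $C^{1,1}$ in the state, the results are as follows.
\begin{itemize}[leftmargin=*]
\item \emph{Regularity} (Theorem~\ref{thm:reg}). Along every line, the third differences of the robust action-value function have $L^1$ norm $O((h/\delta)^s)$. The exponent $s$ cannot be increased.
\item \emph{Approximation} (Theorem~\ref{thm:approx}). Describing a robust value function to uniform accuracy $\eps$ takes $\widetilde\Theta(\eps^{-d/s})$ bits in the worst case.
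\item \emph{Learning} (Theorem~\ref{thm:learn}). With unknown dynamics, $\widetilde O(\eps^{-2-d/s})$ simulator calls suffice, with polynomial dependence on $1/\delta$ and $1/(1-\gamma)$. The exponent is minimax optimal for $p\ge2$. For $p<2$ and large $d$, the problem is strictly harder than for $p=2$.
\end{itemize}

The main difficulty is the moving multiplier. Treating it as one more coordinate would lose half a power of $\eps$ and would not give Theorem~\ref{thm:reg}. We use a different structure. The state gradient of the adversary's transport cost, divided by the multiplier, is a monotone vector field up to a controlled error. This makes the value function nearly fractional linear at small scales, even where the multiplier is irregular.

\subsection{Literature Review}
\paragraph{Wasserstein robust control.}
The closest work is \cite{wb}. We take from it the principle that one robust Bellman step regularizes an arbitrary continuation value, and the device of choosing a reward to prescribe a fixed point. Its Lipschitz theorem covers more general spaces and rewards than ours. Duality for Wasserstein balls is developed in \cite{bm,gk}. For known dynamics and an unknown noise law, \cite{wmsbz} obtains parametric learning rates. For mixtures of finitely many kernels, \cite{lhkl} obtains such rates up to a function approximation error. In our setting the whole kernel is unknown, and the approximation error is part of the problem.

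\paragraph{Semiconcavity and related structures.}
Regularization by inf-convolution is classical \cite{ll}. Semiconcave functions can be approximated with $O(\eps^{-d/2})$ quadratics, an idea that goes back to \cite{dudley} and underlies max-plus methods \cite{agl,gmq}. We borrow the net of quadratic test functions from that literature, although Example~\ref{ex} rules out applying its theorems to $V_\delta$. Our four-point inequality is suggested by the relation between cross-ratio distortion and Zygmund smoothness in one-dimensional dynamics \cite{hs}. The convex gap function in Section~\ref{sec:approx} is in the spirit of self-dual variational principles \cite{ghoussoub}.

\paragraph{Learning on continuous state spaces.}
The benchmark for Lipschitz models is $\eps^{-2-d}$ \cite{sx,maran}. For non-robust finite-horizon problems, \cite{maran} obtains $\widetilde O(\eps^{-2-d/2})$ under the assumption that the Bellman operator preserves $C^{1,1}$, with a constant exponential in the horizon. We derive the smoothness we need from the ambiguity set.

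\section{Wasserstein Robust Control with Smooth Dynamics}
Let $\X=[0,1]^d$, let $\A$ be finite, and let $\Y\subset\R^k$ be closed. All norms $|\cdot|$ are Euclidean. Fix $p\in[1,\infty)$, $\delta\in(0,1]$ and $\gamma\in(0,1)$, and write
\[
s:=\min\{p,2\},\qquad H:=1/(1-\gamma).
\]
At $(x,a)$, the nominal outcome is $f(x,a,W)\in\Y$, where $W$ has law $\psi_0$ on a Polish space. Denote the law of this outcome by $P_0(\cdot|x,a)$. The adversary chooses the law of the actual outcome $Y$ from the Wasserstein ball of order $p$ and radius $\delta$ around it. The controller earns $r_0(x,a)+r_1(a,Y)$ and moves to $g(a,Y)\in\X$. This covers two formulations from \cite{wb}.

\paragraph{Kernel-robust model.} Take $\Y=\X$ and $g(a,y)=y$. The outcome is the next state.

\paragraph{Noise-robust model.} Take $\Y=\R^k$ and $f(x,a,w)=f_0(x,a)+w$. The adversary then perturbs the noise law after seeing the action. The map $g$ may clip the state, as in inventory and queueing models.

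\begin{assumption}\label{ass}
There is $L\ge1$ such that the following hold.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item The map $f$ is Borel and $\E|f(x,a,W)|^p<\infty$. For every $(a,w)$, the map $f(\cdot,a,w)$ and its Jacobian are $L$-Lipschitz.
\item We have $|r_0|,|r_1|\le1$. The function $r_0(\cdot,a)$ and its gradient are $L$-Lipschitz. The maps $r_1$ and $g$ are continuous.
\end{enumerate}
\end{assumption}

For bounded Borel $v$ and $u$, define
\[
\cR_av(x):=\inf_{\mathsf W_p(\nu,P_0(\cdot|x,a))\le\delta}\int_\Y v\,d\nu,\qquad
\cT_\delta u(x):=\max_{a\in\A}\Bigl\{r_0(x,a)+\cR_a\bigl[r_1(a,\cdot)+\gamma u(g(a,\cdot))\bigr](x)\Bigr\}.
\]
For $0\le v\le1$, the one-step estimate of \cite{wb} takes the form
\begin{equation}\label{eq:lip}
|\cR_av(x)-\cR_av(x')|\le pL|x-x'|/\delta .
\end{equation}
Indeed, put $t=L|x-x'|/\delta$. A law feasible at $x$ becomes feasible at $x'$ after mixing in $P_0(\cdot|x',a)$ with weight $1-(1+t)^{-p}\le pt$.

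Thus $\cT_\delta$ is a $\gamma$-contraction on $C(\X)$. Its fixed point is the robust value function $V_\delta=\max_aQ_\delta(\cdot,a)$, where
\begin{equation}\label{eq:Q}
Q_\delta(\cdot,a)=r_0(\cdot,a)+\cR_av_a,\qquad v_a:=r_1(a,\cdot)+\gamma V_\delta(g(a,\cdot)).
\end{equation}
The functions $V_\delta$, $Q_\delta$ and $v_a$ are bounded by $2H$. We will apply one-step results to $(v_a+2H)/(4H)$, which takes values in $[0,1]$.

Unless stated otherwise, $C$ and the constants in $\lesssim$ depend only on $d,p,L$. The symbols $\widetilde O$ and $\widetilde\Theta$ also hide powers of logarithms.

\subsection{Budget Families and Localization}
Let $I$ be a convex subset of the closed unit ball of $\R^d$. A \emph{budget family} on $I$ is a convex set $\cK$ of pairs $(\alpha,c)$, with $\alpha\in[0,1]$ and $c:I\to[-1,\infty)$, such that:
\begin{enumerate}[label=(B\arabic*),leftmargin=*]
\item $c-|\cdot|^2$ is concave;
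\item if $c(x)\le0$, there is $b$ with $|b|\le2$ and $c(y)\le b\cdot(y-x)+|y-x|^2$ for all $y\in I$;
\item for every $x\in I$, some pair has $c(x)\le-1/2$.
\end{enumerate}
A pair represents an adversarial plan, with payoff $\alpha$ and budget excess $c(x)$ at the state $x$. The \emph{value} and the \emph{dual function} of the family are
\[
F(x):=\inf\{\alpha:(\alpha,c)\in\cK,\ c(x)\le0\},\qquad G(x,\lambda):=\inf_{(\alpha,c)\in\cK}\{\alpha+\lambda c(x)\}.
\]

\begin{lemma}\label{lem:cert}
For every $x\in I$ there are $\Lambda(x)\in[0,2]$ and $b(x)$ with $|b(x)|\le2$ such that
\begin{align}
F(x)&=G(x,\Lambda(x))=\max_{\lambda\ge0}G(x,\lambda),\label{eq:dual}\\
G(y,\lambda)&\le F(x)+\lambda\bigl[b(x)\cdot(y-x)+|y-x|^2\bigr]\qquad(y\in I,\ \lambda\ge0).\label{eq:primal}
\end{align}
Moreover, $|G|\le2$ on $I\times[0,2]$.
\end{lemma}
\begin{proof}
The set $\{(\alpha,c(x))\}\subset\R^2$ is convex and (B3) is Slater's condition, so Lagrange duality gives \eqref{eq:dual}. By (B3), $0\le F(x)\le1-\Lambda(x)/2$. For \eqref{eq:primal}, apply (B2) to a minimizing sequence for $F(x)$ and take a convergent subsequence of the vectors $b$. Finally, $-\lambda\le G\le F\le1$.
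\end{proof}

The next proposition reduces every order $p$ to this quadratic setting.

\begin{proposition}\label{prop:loc}
Suppose Assumption~\ref{ass} holds. Fix $a\in\A$, a Borel $v:\Y\to[0,1]$ and $\eta\in(0,1]$, and put
\[
\sigma:=\frac{\delta\,\eta^{1-s/2}}{3pL}.
\]
If $x_0+\sigma I\subset\X$, there is a budget family on $I$ with
\begin{equation}\label{eq:loc}
0\le\cR_av(x_0+\sigma\xi)-F(\xi)\le\eta^s\qquad(\xi\in I).
\end{equation}
If $v$ is upper semicontinuous, one draw from $P_0(\cdot|x_0+\sigma\xi,a)$ yields an unbiased estimate of $G(\xi,\lambda)$ with range of length at most one. This estimate does not use $f$ or $\psi_0$.
\end{proposition}
\begin{proof}
Let $\varphi(u)=|u|^p$ if $p\ge2$, and $\varphi(u)=(|u|^2+\eta^2)^{p/2}-\eta^p$ if $p<2$. In both cases $\varphi$ is non-negative and $C^2$, and
\[
|u|^p-\eta^s\le\varphi\le|u|^p,\qquad|\nabla\varphi|\le p(1+\varphi),\qquad\nabla^2\varphi\preceq p^2\eta^{s-2}(1+\varphi)\,\mathrm{Id}.
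\]
Take any joint law of $(W,Y)$ with $W\sim\psi_0$, $Y\in\Y$ and $\E|Y|^p<\infty$. Define
\[
u(\xi)=\frac{Y-f(x_0+\sigma\xi,a,W)}{\delta},\qquad q=1+\varphi(u),\qquad\chi(\xi)=1-\frac{|\xi|^2}2 .
\]
Let $\cK$ consist of all the resulting pairs $\alpha=\E v(Y)$, $c=\chi\,(\E q-2)$. Mixing joint laws shows that $\cK$ is convex, and $c\ge-1$ because $q\ge1$.

By the choice of $\sigma$, we have $|\nabla q|\le pqL\sigma/\delta\le q/3$. Almost everywhere on any unit-speed line,
\[
q''\le p^2\eta^{s-2}q\,(L\sigma/\delta)^2+pqL\sigma^2/\delta\le q/3,\qquad
(\chi q)''=\chi q''+2\chi'q'-q\le0 .
\]
Hence $\chi q$ is concave. Since $c=\E[\chi q]-2+|\xi|^2$, this gives (B1). Taking expectations in the tangent inequality for $\chi q$ gives (B2) with $b=\chi\E\nabla q-(\E q-2)\xi$. Here $|b|\le5/3$, because $c(\xi)\le0$ means $1\le\E q\le2$. The nominal choice $Y=f(x_0+\sigma\xi,a,W)$ gives (B3).

By the gluing lemma, $\cR_av(x_0+\sigma\xi)$ is the infimum of $\E v(Y)$ subject to $\E|u(\xi)|^p\le1$. The value $F(\xi)$ is the same infimum under the weaker constraint $\E\varphi(u(\xi))\le1$. A plan satisfying the weaker constraint has $\E|u|^p\le1+\eta^s$. Mixing in the nominal plan with weight $\eta^s$ restores the stronger constraint and raises the payoff by at most $\eta^s$. This proves \eqref{eq:loc}.

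For upper semicontinuous $v$, we claim that
\[
G(\xi,\lambda)=\E\inf_{y\in\Y}\Bigl\{v(y)+\lambda\chi(\xi)\,\varphi\Bigl(\frac{y-f(x_0+\sigma\xi,a,W)}\delta\Bigr)\Bigr\}-\lambda\chi(\xi).
\]
The inequality $\ge$ is immediate. For the converse, the inner infimum can be taken over a dense sequence in $\Y$. Let $Y$ be the best of its first $n$ points and use dominated convergence. The inner infimum lies in $[0,1]$, which proves the last assertion.
\end{proof}

\subsection{Explicitly Solvable Models}\label{sec:models}
Our lower bounds use kernel-robust models with one action, which we omit from the notation, and $\delta\le1/16$. For continuous $v:\X\to[0,1]$,
\begin{equation}\label{eq:recipe}
r_0=0,\quad r_1=v-\gamma\cR v\qquad\Longrightarrow\qquad V_\delta=\cR v .
\end{equation}
Fix a smooth $\theta\ge0$ on $\R^d$ that is positive exactly on the open unit ball, and whose derivatives of orders $0,1,2$ have norm at most $1/2$. Given $h$, write $\theta_z(x):=h^2\theta((x-z)/h)$.

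For $p\le2$ we also need an exact formula. Let $\mathbf1=(1,\dots,1)$, and let $Z\subset\X$ be closed with $\dist(\cdot,Z)\le4\delta=\dist(\mathbf1,Z)$ on $\X$. Put $v_Z=(\dist(\cdot,Z)/4\delta)^p$. Suppose the nominal next state is $\mathbf1$ with probability $1/2$, and otherwise has law $\mu_x$. Then
\begin{equation}\label{eq:exact}
\cR v_Z(x)=\Psi\Bigl(\int v_Z\,d\mu_x\Bigr),\qquad\Psi(t):=\Bigl[\Bigl(\frac{1+t}2\Bigr)^{1/p}-\frac14\Bigr]^p,\qquad\Psi'\ge\frac14\ \text{ on }[0,1].
\end{equation}
Indeed, by Minkowski's inequality the adversary can reduce the $L^p$ norm of $\dist(Y,Z)$ by at most $\delta$. Moving every point the same fraction of the way to a nearest point of $Z$ achieves this reduction.

\begin{lemma}\label{lem:bumps}
Let $\delta\le1/16$ and $0<h\le\delta/2$, and let $\cS\subset[1/4,3/4]^d$ be $10h$-separated. There is a model satisfying Assumption~\ref{ass} with $L=1$, with $f$ affine in $x$, and with
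\[
V_\delta(x)=K+\sum_{z\in\cS}B(x-z).
\]
Here the constant $K$ and the function $B\ge0$ do not depend on $\cS$. We have $B(x)=0$ for $|x|\ge h$ and $B(x)\gtrsim h^s$ for $|x|\le h/2$. If $p\le2$, the last bound improves to $(h/\delta)^s$.
\end{lemma}
\begin{proof}
If $p>2$, take $f=x$, $r_0=\sum_{z\in\cS}\theta_z$ and $r_1=-\gamma r_0$. Then $V_\delta=r_0$. If $p\le2$, let $\mu_x$ be the point mass at $x/2$. Obtain $Z$ from $\X$ by removing the open ball of radius $4\delta$ at $\mathbf1$ and the open balls of radius $h/2$ at $z/2$, $z\in\cS$. Then $v_Z(x/2)=\sum_z\bigl((h-|x-z|)_+/8\delta\bigr)^p$. Apply \eqref{eq:recipe} and \eqref{eq:exact}.
\end{proof}

\section{Regularity beyond Lipschitz Continuity}
For a function $u$ of one variable, write $\Delta_hu(t)=u(t+h)-u(t)$.

\begin{theorem}\label{thm:reg}
Suppose Assumption~\ref{ass} holds. Let $x_t=x+te$, $0\le t\le T$, be a segment in $\X$ with $|e|=1$. There is $C=C(p,L)$ such that the following hold.
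\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item For every $a\in\A$ and $0<h\le T/3$,
\[
\int_0^{T-3h}\bigl|\Delta_h^3Q_\delta(x_t,a)\bigr|\,dt\le CH(T+\delta)\Bigl(\frac h\delta\Bigr)^s .
\]
In particular, integrating over parallel segments, $Q_\delta(\cdot,a)\in B^s_{1,\infty}(\X)$.
\item If $T=1$ and $0<h\le1/2$, then
\[
\int_0^{1-2h}\bigl|\Delta_h^2V_\delta(x_t)\bigr|\,dt\le CH|\A|\Bigl(\frac h\delta\Bigr)^s\times\begin{cases}1,&p<2,\\ \log(1/h),&p\ge2.\end{cases}
\]
\item Let $\delta\le1/16$. For each $h\le\delta$, there is a one-action model with affine dynamics in which the third difference of $V_\delta=Q_\delta$ with step $he$ has $L^1(\X)$ norm $\gtrsim h^s$. If $p\le2$, this norm is $\gtrsim(h/\delta)^s$.
\end{enumerate}
\end{theorem}

\begin{proof}
The main step concerns the value $F$ of an arbitrary budget family. Let $\xi_i=\xi_0+ihe\in I$ for $0\le i\le n$, and put $F_i=F(\xi_i)$. We show that, with an absolute constant,
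\begin{equation}\label{eq:key}
\sum_{i=0}^{n-3}|F_{i+3}-3F_{i+2}+3F_{i+1}-F_i|\le Ch .
\end{equation}

\paragraph{A monotone ratio.}
Write $\Lambda_i=\Lambda(\xi_i)$ and $b_i=b(\xi_i)\cdot e$. For $i<j$, put $t_{ij}=(j-i)h\le2$ and $S_{ij}=(F_j-F_i)/t_{ij}$. Using \eqref{eq:dual} at one point and \eqref{eq:primal} at the other, in both orders, gives
\begin{equation}\label{eq:pair}
\Lambda_i(b_j-t_{ij})\le S_{ij}\le\Lambda_j(b_i+t_{ij}).
\end{equation}
In particular, $|S_{ij}|\le4\max\{\Lambda_i,\Lambda_j\}\le8$.

For $\ell\in\{1,\frac12,\frac14,\dots\}$, let $N_\ell=\{i:\ell<\Lambda_i\le2\ell\}$. For $i\in N_\ell$, define $m_i=b_i/\Lambda_i$ and $M_i=4ih-\ell m_i$. If $i<j$ both lie in $N_\ell$, dividing \eqref{eq:pair} by $\Lambda_i\Lambda_j$ gives $\ell(m_j-m_i)\le2t_{ij}$. Consequently,
\begin{equation}\label{eq:mono}
M_j-M_i\ge\max\bigl\{2t_{ij},\ \ell|m_j-m_i|\bigr\}.
\end{equation}
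Thus $M$ is increasing on $N_\ell$. Its total increase is at most $12$, because $nh\le2$ and $|\ell m_i|\le2$.

\paragraph{The slopes nearly factor.}
Call a set $J$ of four consecutive indices a window. Choose $k\in J$ maximizing $\Lambda_k$, and set $m_J=m_k$, or $m_J=0$ if $\Lambda_k=0$. Define
\[
\omega_J:=\max_{i<j\text{ in }J}\bigl|S_{ij}-m_J\Lambda_i\Lambda_j\bigr| .
\]
We claim that $\sum_J\omega_J\le C$. If $\Lambda_k=0$, then $\omega_J=0$. So fix $\ell$ and consider the windows with $k\in N_\ell$.

At most eight of these windows contain the first or last element of $N_\ell$. For them we use the trivial bound $\omega_J\le12\ell$. For any other window, let $i^-$ be the last element of $N_\ell$ before $J$ and $i^+$ the first one after $J$. Put $\mu_J=M_{i^+}-M_{i^-}$. By \eqref{eq:mono}, $t_{i^-i^+}\le\mu_J/2$ and $\ell|m_{i^\pm}-m_J|\le\mu_J$.

For $j\in J$ we have $\Lambda_j\le2\ell<2\Lambda_{i^\pm}$. Applying \eqref{eq:pair} to $(i^-,j)$ and to $(j,i^+)$ therefore gives
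\[
\Lambda_jm_{i^+}-\tfrac32\mu_J\le b_j\le\Lambda_jm_{i^-}+\tfrac32\mu_J,\qquad\text{and hence}\qquad|b_j-\Lambda_jm_J|\le\tfrac72\mu_J .
\]
Substituting this into \eqref{eq:pair} for pairs within $J$ yields $\omega_J\le8\ell\mu_J$.

The increment of $M$ between two consecutive elements of $N_\ell$ contributes to $\mu_J$ only if $J$ contains one of them. This happens for at most eight windows, so $\sum\mu_J\le96$. Level $\ell$ thus contributes at most $C\ell$ to $\sum_J\omega_J$. Summing over dyadic $\ell$ proves the claim.

\paragraph{A four-point inequality.}
Relabel a window as $\{0,1,2,3\}$ and write $\omega=\omega_J$. Set $P_{ij}=|m_J|\Lambda_i\Lambda_j\ge0$, $A=(P_{01}+P_{23})/2$ and $P=P_{12}$. The identity $3S_{03}=S_{01}+S_{12}+S_{23}$ gives $3P_{03}\ge2A+P-6\omega$. Since $P_{01}P_{23}=P_{12}P_{03}$,
\[
3A^2\ge3P_{01}P_{23}\ge P(2A+P-6\omega),\qquad\text{that is,}\qquad(3A+P)(A-P)\ge-6\omega P .
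\]
Hence $A-P\ge-6\omega$, and so $|2A-2P|\le2A-2P+24\omega$. Each $P_{ij}$ is within $\omega$ of $|S_{ij}|$. It is also within $\omega$ of $\pm S_{ij}$, with one sign for the whole window. It follows that
\[
|S_{01}-2S_{12}+S_{23}|\le|S_{01}|-2|S_{12}|+|S_{23}|+32\,\omega .
\]
Sum over all windows. The first three terms on the right telescope to at most $16$, and the errors are summable by the claim. Multiplying by $h$ proves \eqref{eq:key}.

\paragraph{Proof of (i).}
Put $\eta=h/\delta$. If $\eta^s>(9pL)^{-2}$, the estimate follows from $|Q_\delta|\le2H$. Otherwise, the scale $\sigma$ in Proposition~\ref{prop:loc} satisfies $h/\sigma=3pL\eta^{s/2}\le1/3$.

Split $[0,T-3h]$ into at most $T/\sigma+1$ intervals of length at most $\sigma$. Extended by $3h$, each has length at most $2\sigma$, so the proposition applies to it with $v=(v_a+2H)/(4H)$. Use \eqref{eq:key} with step $h/\sigma$ and integrate over the offset of the progression, which ranges over a length $h$. The third difference of $F$ contributes at most $Ch^2/\sigma$ on each interval. By \eqref{eq:loc},
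\[
\int_0^{T-3h}|\Delta_h^3\cR_av(x_t)|\,dt\le C(T+\sigma)(h/\sigma)^2+8T\eta^s\le C(T+\delta)\eta^s .
\]
Since $|\Delta_h^3r_0|\le2Lh^2\le2L\eta^s$, equation \eqref{eq:Q} gives (i).

\paragraph{Proof of (ii) and (iii).}
Let $\Omega_j(h)=\sup_{h'\le h}\|\Delta_{h'}^ju\|_{L^1}$ for $u\in L^1[0,1]$. Marchaud's inequality \cite[Chapter 2, Theorem 8.1]{dl} states that
\[
\Omega_2(h)\le Ch^2\Bigl(\int_h^1\Omega_3(t)\,t^{-3}dt+\|u\|_{L^1}\Bigr).
\]
With (i), this gives the bound in (ii) for each $Q_\delta(\cdot,a)$, without the factor $|\A|$. Choosing an action that is optimal at the middle point shows that $\Delta_h^2V_\delta\ge-\sum_a|\Delta_h^2Q_\delta(\cdot,a)|$. This controls the negative part of $\Delta_h^2V_\delta$. Its signed integral equals $\int_{1-2h}^{1-h}\Delta_hV_\delta-\int_0^h\Delta_hV_\delta$, which is at most $CHh^2/\delta$ by \eqref{eq:lip}. This proves (ii).

For (iii), apply Lemma~\ref{lem:bumps} with radius $h/2$ and a maximal separated set $\cS$, so that $|\cS|\gtrsim h^{-d}$. If $x$ is within $h/4$ of $\cS$, the points $x+he$, $x+2he$ and $x+3he$ lie in $\X$ and outside every bump. Such $x$ fill a set of measure $\gtrsim1$.
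\end{proof}

\section{Uniform Approximation}\label{sec:approx}
Dynamic programming requires errors to be small uniformly, because the adversary can steer the state into a small set. We next show that the exponent $s$ also governs uniform approximation. The approximants have the form
\begin{equation}\label{eq:form}
\widehat F(x)=\max_{0\le\lambda\le2}\ \min_j\ \{\alpha_j+\lambda c_j(x)\},\qquad c_j(x)=\beta_j\bigl(|x-z_j|^2-\rho_j\bigr).
\end{equation}

\begin{theorem}\label{thm:approx}
Suppose Assumption~\ref{ass} holds, and let $a\in\A$ and $\eps\in(0,1/2)$. There is a partition of $\X$ into cubes, on each of which $Q_\delta(\cdot,a)-r_0(\cdot,a)$ is uniformly within $\eps$ of a function \eqref{eq:form}. The total number of pairs $(\alpha_j,c_j)$ is at most
\[
C\delta^{-d}(H/\eps)^{d/s}\log(H/\eps).
\]
Fix $d,p,L,\gamma,|\A|$ and $\delta\le1/16$. As $\eps\downarrow0$, the logarithm of the sup-norm $\eps$-covering number of the class of all such $V_\delta$ is $\widetilde\Theta(\eps^{-d/s})$.
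\end{theorem}

The proof is constructive and needs only approximate values of the dual function. We first record a standard form of ternary search.

\begin{lemma}\label{lem:search}
Let $u$ be concave on a compact interval, with $|u|\le K$, and let $\eps\le K/2$. An $\eps$-maximizer of $u$, and the value $\sup u$ to within $\eps$, can be found from $O(\log(K/\eps))$ evaluations of $u$, each with error at most $\eps/(C\log(K/\eps))$.
\end{lemma}
\begin{proof}
Rescale the interval to $[0,1]$ and let $t=\eps/(16K)$. By concavity, restricting to $[t,1-t]$ lowers the supremum by at most $\eps/4$, and $u$ is $(2K/t)$-Lipschitz there. Repeatedly evaluate $u$ at the two trisection points, and discard the outer third on the side of the smaller estimate. By concavity, a round lowers the supremum by at most twice the evaluation error. After $O(\log(K/\eps))$ rounds, $u$ varies by at most $\eps/4$ on the remaining interval.
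\end{proof}

\begin{proposition}\label{prop:alg}
Consider a budget family on a cube $I$, and let $\eps\in(0,1/2)$. From $\widetilde O(\eps^{-d/2})$ adaptively chosen evaluations of $G$ on $I\times[0,2]$, each with error at most $\eps/\mathrm{polylog}(1/\eps)$, one can construct a function \eqref{eq:form} with $O(\eps^{-d/2}\log(1/\eps))$ pairs and coefficients bounded by an absolute constant such that
\[
F\le\widehat F\le F+60\eps\quad\text{on }I .
\]
\end{proposition}

\begin{proof}
Let $\ell$ range over the powers of two in $[\eps/2,1]$. Let $z$ range over a $\sqrt\eps$-net of the ball of radius $2$, contained in that ball and of size $O(\eps^{-d/2})$. Each index $(\ell,z)$ will contribute at most two pairs. The idea is to make the curvature $\beta$ proportional to the multiplier $\lambda$. The duality gap then becomes convex, so that two extreme plans account for all the states assigned to the index.

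\paragraph{A convex duality gap.}
Fix $(\ell,z)$. For $\lambda\in[0,2]$, $\beta\in[2,4]$, $\rho\in[0,9]$ and $\tau\in[\frac12,1]$, define the bounded functions
\begin{gather*}
\Phi(\lambda,\beta,\rho):=\sup_{y\in I}\bigl\{G(y,\lambda)-\lambda\beta(|y-z|^2-\rho)\bigr\},\\
U(\tau,\rho):=\sup_\lambda\Phi(\lambda,2/\tau,\rho),\qquad D(\tau,\rho):=\inf_\beta\Phi(\ell/\tau,\beta,\rho).
\end{gather*}
The function $U$ is $8$-Lipschitz in $\rho$. Comparison with $\Phi(\ell/\tau,2/\tau',\rho)$ gives
\begin{equation}\label{eq:weak}
D(\tau,\rho)\le U(\tau',\rho)\qquad\text{for all }\tau,\tau'.
\end{equation}
Since $\tau U=\sup_{\lambda,y}\{\tau G(y,\lambda)-2\lambda(|y-z|^2-\rho)\}$, the function $\tau U$ is jointly convex in $(\tau,\rho)$. Next, for $\lambda>0$,
\[
\Phi(\lambda,\beta,\rho)=\lambda\,\Pi_\beta(1/\lambda)+\lambda\beta\rho,\qquad\Pi_\beta(\mu):=\sup_{y\in I}\ \inf_{(\alpha,c)\in\cK}\{\mu\alpha+c(y)-\beta|y-z|^2\}.
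\]
By (B1), the inner infimum is jointly concave in $(\mu,y)$, so $\Pi_\beta$ is concave. Therefore $\tau D=\ell\inf_\beta\{\Pi_\beta(\tau/\ell)+\beta\rho\}$ is jointly concave in $(\tau,\rho)$. We conclude that
\[
\Gamma(\rho):=\inf_\tau\ \tau\bigl[U(\tau,\rho)-D(\tau,\rho)\bigr]
\]
is convex and non-negative.

Every optimization above is a concave maximization or a convex minimization. The objective defining $\Phi$ is concave in $y$, and $\Phi$ is convex in $\beta$. The perspective formula shows that $\Phi$ is concave in $\lambda>0$. This extends to $\lambda=0$ because $c\ge-1$ implies $\Phi(0,\beta,\rho)\le\liminf_{\lambda\downarrow0}\Phi(\lambda,\beta,\rho)$. So we may nest Lemma~\ref{lem:search} at most $d+3$ times, one coordinate at a time. It computes $U$, $\Gamma$, and near-minimizers in $\tau$ and $\rho$, to accuracy $\eps$. Each computation uses $\mathrm{polylog}(1/\eps)$ evaluations of $G$ of the stated accuracy.

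\paragraph{Construction.}
Find $\rho_0$ with $\Gamma(\rho_0)\le\inf\Gamma+\eps$. To test a point $\rho$, compute $\Gamma(\rho)$ to accuracy $\eps$ and accept if the result is at most $14\eps$. Accepted points have $\Gamma\le15\eps$, and rejected points have $\Gamma>13\eps$.

If $\rho_0$ is rejected, discard the index. Otherwise, use bisection to find accepted points $\rho_-\le\rho_0\le\rho_+$ such that each is either the corresponding endpoint of $[0,9]$ or within $\eps$ of a rejected point on its outer side. Find $\tau_\pm$ and $\alpha_\pm$ with
\[
\tau_\pm\,(U-D)(\tau_\pm,\rho_\pm)\le16\eps,\qquad0\le\alpha_\pm-U(\tau_\pm,\rho_\pm)\le\eps .
\]
Output the pairs $(\alpha_\pm,c_\pm)$, where $c_\pm(y)=(2/\tau_\pm)(|y-z|^2-\rho_\pm)$.

By the definition of $U$, each output pair satisfies $G(y,\lambda)\le\alpha_\pm+\lambda c_\pm(y)$ on $I\times[0,2]$. With \eqref{eq:dual}, this gives $\widehat F\ge F$.

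\paragraph{Every state has an index with a small gap.}
Fix $x\in I$ and put $\lambda_x=\max\{\Lambda(x),\eps\}$. Choose $\ell$ with $\lambda_x\in[\ell,2\ell]$, and set $\tau_x=\ell/\lambda_x$ and $\beta=2/\tau_x$. Choose $z$ in the net within $\sqrt\eps$ of $x-b(x)/(2\beta)$, and set $\rho_x=|x-z|^2\le9$.

Taking $y=x$ in $\Phi$ and using $c\ge-1$, we obtain $D(\tau_x,\rho_x)\ge G(x,\lambda_x)\ge F(x)-\eps$. On the other hand, \eqref{eq:primal} gives, for all $y\in I$ and $\lambda\in[0,2]$,
\[
G(y,\lambda)-\lambda\beta(|y-z|^2-\rho_x)\le F(x)+\lambda\bigl[2\beta\sqrt\eps\,|y-x|-(\beta-1)|y-x|^2\bigr]\le F(x)+\frac{2\beta^2}{\beta-1}\eps .
\]
Hence
\begin{equation}\label{eq:U}
U(\tau_x,\rho_x)\le F(x)+11\eps,\qquad\Gamma(\rho_x)\le12\eps .
\end{equation}
Thus $\Gamma(\rho_0)\le13\eps$, and this index is not discarded. By convexity, no rejected point lies between $\rho_0$ and $\rho_x$. So some $\bar\rho\in[\rho_-,\rho_+]$ satisfies $|\bar\rho-\rho_x|\le\eps$.

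\paragraph{Mixing the two plans.}
Write $\bar\rho=t_-\rho_-+t_+\rho_+$ as a convex combination. Put $\bar\tau=t_-\tau_-+t_+\tau_+$ and $\pi_\pm=t_\pm\tau_\pm/\bar\tau$. The weights $\pi_\pm$ sum to one, and
\[
\sum_\pm\pi_\pm c_\pm(x)=2(\rho_x-\bar\rho)/\bar\tau\le4\eps .
\]
By the concavity of $\tau D$, followed by \eqref{eq:weak} and \eqref{eq:U},
\[
\sum_\pm\pi_\pm\alpha_\pm\le33\eps+\frac1{\bar\tau}\sum_\pm t_\pm\tau_\pm D(\tau_\pm,\rho_\pm)\le33\eps+D(\bar\tau,\bar\rho)\le33\eps+U(\tau_x,\bar\rho)\le F(x)+52\eps .
\]
So for every $\lambda\in[0,2]$, one of the two numbers $\alpha_\pm+\lambda c_\pm(x)$ is at most $F(x)+60\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Put $\bar\eps=\eps/(240H)$ and $\eta=\bar\eps^{1/s}$. Partition $\X$ into $O(\sigma^{-d})=O(\delta^{-d}\bar\eps^{\,d/2-d/s})$ cubes of diameter at most $\sigma$. On each cube, apply Proposition~\ref{prop:loc} to $v=(v_a+2H)/(4H)$, and then Proposition~\ref{prop:alg} with accuracy $\bar\eps$. Both $\widehat F$ and $\cR_av$ lie between $F$ and $F+60\bar\eps$. Undoing the normalization preserves the form \eqref{eq:form} and proves the first assertion.

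Rounding the normalized coefficients to a grid of mesh $\bar\eps$ costs $O(\log(1/\bar\eps))$ bits per pair and changes $\widehat F$ by $O(\bar\eps)$. A bounded set in $C^{1,1}(\X)$ has metric entropy $O(\eps^{-d/2})$ \cite{kt}, which accounts for $r_0$. Taking the maximum over actions gives the entropy upper bound.

For the lower bound, apply Lemma~\ref{lem:bumps} to all subsets of a maximal separated set. This gives $\exp(C^{-1}h^{-d})$ value functions at mutual distance $\gtrsim h^s$. Take $h$ to be a large multiple of $\eps^{1/s}$.
\end{proof}

\section{Learning from a Simulator}
Suppose now that $f$ and $\psi_0$ are unknown, while the other data are known. A simulator call at $(x,a)$ returns an independent draw from $P_0(\cdot|x,a)$. In the kernel-robust model this is the usual generative model. We count calls, and not the deterministic computation between them. Let $n^*(\eps)$ be the least number of calls with which some algorithm achieves $\|\widehat V-V_\delta\|_\infty\le\eps$ with probability at least $3/4$, in every model satisfying Assumption~\ref{ass}.

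\begin{theorem}\label{thm:learn}
Suppose Assumption~\ref{ass} holds, and let $\eps,\zeta\in(0,1/2)$. There is an algorithm that uses
\[
\widetilde O\Bigl(|\A|\,H\,\delta^{-d}\bigl(H^2/\eps\bigr)^{2+d/s}\log(1/\zeta)\Bigr)
\]
calls and returns $\widehat Q$ with $\|\widehat Q-Q_\delta\|_\infty\le\eps$ with probability at least $1-\zeta$. Conversely, if $\delta\le1/16$, then for all small $\eps$,
\[
n^*(\eps)\gtrsim\eps^{-\max\{2+d/2,\ d/s\}} .
\]
In particular, for $p\ge2$, $\delta\le1/16$ and fixed model parameters, $n^*(\eps)=\widetilde\Theta(\eps^{-2-d/2})$.
\end{theorem}

By the usual contraction argument, a policy that is greedy for $\widehat Q$ is $2H\eps$-optimal for the robust problem. If $p<2$ and $d>4p/(2-p)$, the lower bound for order $p$ exceeds the upper bound for order $2$ by a power of $1/\eps$.

\begin{proof}
We run value iteration with the construction of Section~\ref{sec:approx}, and then prove two testing bounds.

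\paragraph{The algorithm.}
Start from $u_0=0$. Given an upper semicontinuous $u_n$ with $|u_n|\le2H$, apply the construction in the proof of Theorem~\ref{thm:approx} to $r_1(a,\cdot)+\gamma u_n(g(a,\cdot))$, with accuracy $\eps/(2H)$. On common faces of cubes, take the largest of the competing values. Add $r_0$ and call the result $\widehat Q_n(\cdot,a)$. Let $u_{n+1}$ be $\max_a\widehat Q_n(\cdot,a)$, clipped to $[-2H,2H]$. It is again upper semicontinuous.

If all evaluations of $G$ have the required accuracy, then
\[
\|u_{n+1}-V_\delta\|_\infty\le\|\widehat Q_n-Q_\delta\|_\infty\le\gamma\|u_n-V_\delta\|_\infty+\eps/(2H).
\]
So $\lceil H\log(4H/\eps)\rceil$ iterations suffice. With $\bar\eps=\eps/(480H^2)$, each iteration makes $\widetilde O(|\A|\delta^{-d}\bar\eps^{\,-d/s})$ evaluations. Perform each of them with fresh samples, using Proposition~\ref{prop:loc}. By Hoeffding's inequality, applied conditionally on the past, and a union bound, $\widetilde O(\bar\eps^{\,-2}\log(1/\zeta))$ calls per evaluation suffice. This proves the upper bound.

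\paragraph{Reduction to testing.}
Consider one-action kernels $P^0$ and $P^z$ with the same rewards, where $z$ is a random index. Let $\mathrm D$ be either relative entropy or total variation. Suppose that $\|V^z-V^0\|_\infty>2\eps$ for all $z$, and that
\[
\sup_x\ \E_z\,\mathrm D\bigl(P^0(\cdot|x),P^z(\cdot|x)\bigr)\le\kappa .
\]
By the chain rule, or by step-by-step coupling, the divergence between the laws of an $n$-call transcript is at most the $P^0$-expectation of the sum of the one-call divergences. So it is at most $n\kappa$ for some $z$. A successful algorithm forces total variation at least $1/2$, and hence relative entropy at least $1/2$ by Pinsker's inequality. Therefore $n\ge1/(2\kappa)$.

Given $v$, choose the rewards by \eqref{eq:recipe} for the kernel $P^0$. Then $V^0=\cR^0v$ and $\cT^z_\delta V^0=\cR^zv$. Since $\cT_\delta^z$ is a contraction fixing $V^z$,
\[
\|V^z-V^0\|_\infty\ge\tfrac12\,|\cR^zv(z)-\cR^0v(z)| .
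\]
In both constructions below, $z$ is uniform on $\X$ and $h$ is small.

\paragraph{The bound $\eps^{-2-d/2}$.}
Let $W$ be standard normal, $\Xi=\frac12+\frac14\tanh$ and $v(y)=y_1$. Take
\[
f^0=\Xi(W)e_1,\qquad f^z=\Xi(W+\theta_z(x))e_1 .
\]
The adversary's best response is a shift by $-\delta e_1$, so $\cR v=\E f_1-\delta$. The separation at $x=z$ is $\gtrsim h^2$. The one-call relative entropy is $\theta_z(x)^2/2$, so we may take $\kappa\lesssim h^{4+d}$. Let $h$ be a large multiple of $\sqrt\eps$.

\paragraph{The bound $\eps^{-d/p}$ for $p<2$.}
We use \eqref{eq:exact}. Obtain $Z$ from $\X$ by removing the open ball of radius $4\delta$ at $\mathbf1$ and the set
\[
\bigl\{y:0<y_1<\tfrac12,\ \ y_1-\tfrac14\notin h(\mathbb Z-\tfrac14)\bigr\}.
\]
For $|t|\le1/8$, we have $v_Z((\frac14+t)e_1)=(h/4\delta)^p\vartheta(t/h)$, where $\vartheta(u)=\dist(u+\frac14,\mathbb Z)^p$.

Let $\mu_x$ be the law of $(\frac14+S_x)e_1$, where $S_x=W_0+W'\cdot x$. Under $P^0$, let $(W_0,W')$ have a smooth even density $\psi$, supported in a ball small enough that $|S_x|\le1/8$ on $\X$ and $|W'|\le1$. Under $P^z$, multiply this density by $1+\sin(2\pi(w_0+w'\cdot z)/h)$. The product is a density, because the sine is odd.

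At $x=z$, this change increases $\int v_Z\,d\mu_x$ by
\[
\Bigl(\frac h{4\delta}\Bigr)^p\E^0\bigl[\vartheta(S_z/h)\sin(2\pi S_z/h)\bigr]=\Bigl(\frac h{4\delta}\Bigr)^p\Bigl(\int_0^1\vartheta(u)\sin(2\pi u)\,du+O(h)\Bigr),
\]
since $S_z$ has a density that is Lipschitz uniformly in $z$. The integral is positive, because $\vartheta(u)$ is a strictly increasing function of $\sin(2\pi u)$. By \eqref{eq:exact}, the separation is $\gtrsim h^p$.

At a general $x$, the density of $S_x$ changes by
\[
t\longmapsto\int\psi(t-w'\cdot x,w')\,\sin\bigl(2\pi(t+w'\cdot(z-x))/h\bigr)\,dw' .
\]
Integrating by parts $d+1$ times bounds the total variation by $C\min\{1,(h/|x-z|)^{d+1}\}$. Averaging over $z$ gives $\kappa\lesssim h^d$. Let $h$ be a large multiple of $\eps^{1/p}$.
\end{proof}

\subsection{The Roles of Robustness and Adaptivity}
The rate $\eps^{-2-d/2}$ does not follow from smoothness of the primitives alone. In high dimension, it also cannot be reached by sampling on a fixed grid.

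\begin{proposition}
Let $L$ be a sufficiently large constant, and let $\eps$ be small.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=*]
\item If $\delta=0$ and $\gamma=2^{-\varsigma}$ with $\varsigma\in(0,1)$, then $n^*(\eps)=\Omega(\eps^{-d/(2\varsigma)})$, even for deterministic dynamics and a linear reward. The exponent diverges as $\gamma\uparrow1$.
\item If $0<\delta\le1/16$, then for every $p$, an algorithm that fixes its query points in advance needs $\Omega(\eps^{-d})$ calls. For $p\ge2$ and $d>4$, adaptivity therefore improves the exponent.
\end{enumerate}
\end{proposition}
\begin{proof}
We use one-action kernel-robust models with $r_0=0$, and take $z$ uniform on $\{z\in\X:z_1\ge3/4\}$.

For (i), choose a smooth $\phi:[0,1]\to[0,\frac12]$ with $\phi(t)=2t$ on $[0,\frac18]$ and $\phi=0$ on $[\frac12,1]$. Let $r_1(y)=y_1$, $f^0=\phi(x_1)e_1$ and $f^z=f^0+\theta_ze_1$. Then $V^0(z)=0$. Under $f^z$, the orbit of $z$ moves to $\theta(0)h^2e_1$ and doubles until its first coordinate exceeds $1/8$. Hence $V^z(z)\gtrsim h^{2\varsigma}$. The testing reduction applies with total variation and $\kappa\lesssim h^d$.

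For (ii), choose random variables $T_\pm\in[-1,1]$ whose first $d$ moments agree, but with $\E|T_+|\ne\E|T_-|$. They exist by the Hahn--Banach theorem, because $|t|$ is not a polynomial. Let $W'$ be independent of them, with a smooth radial density supported in a small ball. Let $\phi:[0,1]\to[0,1]$ be smooth, zero on $[0,\frac12]$ and one on $[\frac34,1]$. Set
\[
S^\pm_x=hT_\pm+W'\cdot(x-z),\qquad f^\pm=\bigl(\tfrac14+\phi(x_1)S_x^\pm\bigr)e_1,\qquad r_1(y)=\phi(y_1)-|y_1-\tfrac14|,
\]
where $|S_x^\pm|\le1/8$.

We claim that $V^\pm(x)=-\delta H-\phi(x_1)\E|S_x^\pm|$. For this function, $r_1+\gamma V^\pm\ge-|y_1-\frac14|-\gamma\delta H$, with equality when $y_1\le1/2$. So the adversary's best response is to move $y_1$ away from $1/4$ by $\delta$, and the Bellman equation holds. In particular, $|V^+(z)-V^-(z)|\gtrsim h$.

Expanding the density of $W'\cdot(x-z)$ to order $d$ shows that the laws of $S_x^+$ and $S_x^-$ are within $C\min\{1,(h/|x-z|)^{d+1}\}$ in total variation. The rewards do not depend on $z$ or on the sign, so neither do the query points. The total variation between the two $n$-call transcripts is therefore $O(nh^d)$ on average over $z$. Let $h$ be a large multiple of $\eps$.
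\end{proof}

\section{Conclusion}
For smooth dynamics, Wasserstein ambiguity of order $p$ gives the robust action-value function $\min\{p,2\}$ derivatives in $L^1$, although second derivatives may fail to exist at every point. The same exponent determines the metric entropy of robust value functions. For $p\ge2$ it also determines the minimax sample complexity, up to logarithms. The choice of $p$, which changes only constants in the Lipschitz theory, thus changes the exponent of both approximation and learning.

Some questions remain. For $p<2$, our sample bounds differ by a factor of up to $\eps^{-2}$, apart from logarithms. We do not claim that the powers of $H$ are optimal. The proofs also use that the reward separates into state and outcome terms and that the adversary sees the action, so they do not cover general rewards $r(x,a,y)$ or the action-unaware model of \cite{wmsbz}.

\end{document}
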